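\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[colorlinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\eps}{\varepsilon}
\newcommand{\de}{d_{\mathrm E}}
\newcommand{\E}{\mathbf E}
\renewcommand{\P}{\mathbf P}

\title{Approximate Trace Reconstruction by Filtering and Averaging}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Davies, R\'acz, Rashtchian, and Schiffer showed that $O(\log(n)/\eps^2)$ traces determine an $n$-bit string to within edit distance $\eps n$ when its $1$-runs are long and the lengths of its $0$-runs avoid a gap, even if some bits of every run are flipped. We give a short proof of this theorem. Each trace goes through one local filter, and we average the run lengths that come out. The filter has a deterministic analysis of a few lines, and the proof needs only $O(1/\eps)$ traces. We also give short proofs of the single-trace theorem and the black-box lower bound of the same paper.
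\end{abstract}

\section{Introduction}

A \emph{trace} of a string $X\in\{0,1\}^n$ is the subsequence that remains when each bit is deleted independently with probability $q$. Trace reconstruction asks how many independent traces are needed to recover $X$~\cite{BKKM,Lev}. In the \emph{$\eps n$-approximate} version, introduced by Davies, R\'acz, Rashtchian, and Schiffer~\cite{DRRS}, any string within edit distance $\eps n$ of $X$ is an acceptable answer.

When does this relaxation help? The main theorem of~\cite{DRRS} gives a class of strings for which very few traces suffice. The long $0$-runs of these strings serve as landmarks, and averaging over traces estimates the distances between them. The difficulty is to locate the landmarks after flipped bits have broken them up. We show that a single rule does this: \emph{a position becomes $0$ if it lies in a window with few ones, and becomes $1$ otherwise.}

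\subsection{Related work}

For arbitrary strings, Burudgunte, Valiant, and Wang give exact reconstruction from quasipolynomially many traces~\cite{BVW}, and a recent preprint gives a superpolynomial lower bound~\cite{OAI}. Approximate reconstruction has been studied for random strings~\cite{CDK,CP,CDLSS22} and from one trace~\cite{CDLSS23}. Aamand, Liu, and Narayanan exactly reconstruct strings with well-separated ones from $O(n\log n)$ traces when $q$ is small~\cite{ALN}. We know of no other proof of the run-length theorems of~\cite{DRRS}.

\paragraph{Sources of the ideas.}
The plan of aligning on long $0$-runs, averaging lengths, and filling the rest with ones is from~\cite{DRRS}, whose search for long runs also begins with a density test. So is the random concatenation used in our lower bound. Runs that act as markers are standard in deletion codes~\cite{SZ} and coded trace reconstruction~\cite{CGMR}, and our filter is an error-tolerant form of the opening operation of mathematical morphology~\cite{Serra}. Blocks of a trace are stretched by $1/(1-q)$ in~\cite{DRRS,CDLSS23}; we stretch individual bits. A direct-sum bound in edit distance for a particular distinguishing problem appears in~\cite[Section 7.2]{CDLSS22}.

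\subsection{Our results}

We keep the conventions of~\cite{DRRS}. The deletion probability $q\in(0,1)$ is fixed, $p=1-q$, and $\log$ has base $1/q$. Implicit constants may depend on $q$, but not on $\eps\in(0,1)$, which may vary with $n$. An algorithm is given the parameters of the class and must succeed \emph{with high probability}, meaning $1-O(1/n)$. In analyzing algorithms we may therefore take $n$ large.

\subsubsection*{Algorithms}

The following is the main theorem. Its two cases contain Theorems 1 and 2 of~\cite{DRRS}, where the number of traces is $O(\log(n)/\eps^2)$.

\begin{theorem}\label{thm:main}
Let $C'\ge 1000/p$ be a constant and put $L=C'\log n$. Let $Y\in\{0,1\}^n$ be a string in which every $1$-run has length at least $L/\eps$ and every $0$-run has length at most $L$ or at least $3L$. Let $X$ be obtained by flipping at most $\eps L$ bits in each run of $Y$. If $X=Y$ or $p>3\eps$, then $X$ can be $\eps n$-approximately reconstructed from $O(1/\eps)$ traces, in time polynomial in $n$ and $1/\eps$.
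\end{theorem}

Along the way we obtain Theorem 3 of~\cite{DRRS}.

\begin{theorem}\label{thm:dense}
Let $C'$ be a large enough constant. Suppose that $X$ is a concatenation of intervals of length at least $C'\log(n)/\eps^2$, in each of which one bit value has density at least $1-\eps/12$. Then one trace suffices to $\eps n$-approximately reconstruct $X$ in polynomial time.
\end{theorem}

\subsubsection*{Lower bound}

Our last statement contains Theorem 4 of~\cite{DRRS}. Its proof is independent of the others.

\begin{theorem}\label{thm:lower}
Let $1/n\le\eps\le1/64$ and $\ell=\lfloor 1/(64\eps)\rfloor$. Suppose that $X',Y'\in\{0,1\}^{\ell}$ are distinct, and that no test using $T$ traces identifies a uniformly random one of them with probability above $3/4$. Then every algorithm using $T$ traces has an $n$-bit input on which it achieves edit distance at most $\eps n$ with probability at most $16^{-\eps n}$.
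\end{theorem}

Thus if some pair of $\ell$-bit strings takes $f(\ell)$ traces to distinguish with probability $5/8$, then $\eps n$-approximate reconstruction takes $f(\ell)$ traces too.\footnote{This holds whether $5/8$ refers to average or worst-case success. Suppose that a test succeeds on the two strings with probabilities $a\ge b$, where $a+b>3/2$. Run it with probability $1/(1+a-b)$, and otherwise name the second string. Both success probabilities become $a/(1+a-b)>2/3$.}

\begin{table}[t]
\centering\small
\caption{The results and their counterparts in~\cite{DRRS}.}
\begin{tabular}{llll}
\toprule
Strings & Traces & Here & In~\cite{DRRS}\\
\midrule
Long $1$-runs, gapped $0$-runs, few flips & $O(1/\eps)$ & Theorem~\ref{thm:main} & Theorems 1, 2\\
Long dense intervals & $1$ & Theorem~\ref{thm:dense} & Theorem 3\\
Arbitrary & $\ge f(\lfloor 1/(64\eps)\rfloor)$ & Theorem~\ref{thm:lower} & Theorem 4\\
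\bottomrule
\end{tabular}
\end{table}

\subsection{Technical overview}

The proof in~\cite{DRRS} scans each trace for a dense region, selects a bit there that probably came from a $0$-run of $Y$, counts zeros outward from that bit, classifies the run by this count, and jumps ahead so as not to find it again. It needs a three-part probabilistic lemma about the counts, and separate estimators for the $0$-runs and the spaces between them.

Our filter replaces all of these steps. Let $m$ bound the number of flips per run. A window with at most $m$ ones can reach at most $2m$ positions into a $1$-run. The union of these windows is therefore the union of the long $0$-runs, each widened by at most $2m$ on either side. All filtered traces then have the same runs, and one estimator handles all their lengths.

We also make every output run slightly too short. This forces some deletions, but they can be spent on bits that were wrong anyway. As a result we reach error $\eps n$ directly. The argument in~\cite{DRRS} reaches a constant multiple of $\eps n$ and then rescales $\eps$, a step we avoid because $\eps$ also appears in the hypothesis. When $\eps$ is bounded below, we simply stretch one trace.

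\subsection{Preliminaries}

A \emph{run} is a maximal interval of equal bits. The edit distance $\de$ counts insertions, deletions, and substitutions. It is a metric, and editing piece by piece shows that $\de(UV,U'V')\le\de(U,U')+\de(V,V')$.

We use two outside facts. The first is the Chernoff bound: if $Z$ is binomial with $\E Z\le M$, and $0<\eta\le1$, then
\begin{equation}\label{eq:chernoff}
\P(|Z-\E Z|\ge\eta M)\le2e^{-\eta^2M/3}.
\end{equation}
The second is McDiarmid's inequality~\cite{McD}: if $F$ is a function of $n$ independent variables, and changing one variable changes $F$ by at most $c$, then $\P(F\ge\E F+t)\le e^{-2t^2/(nc^2)}$.

\section{Warm-up: Stretching a single trace}

\begin{prop}\label{prop:stretch}
Suppose that $X$ differs in at most $D$ positions from an $n$-bit string $Y$ with at most $R$ runs. From one trace we can compute $\widehat X$ such that, with high probability,
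\[
\de(X,\widehat X)\le 2D+O\big(\sqrt{nR}+\sqrt{n\log n}\big).
\]
\end{prop}

\subsubsection*{Algorithm}
Repeat each bit of the trace $\lfloor1/p\rfloor$ or $\lceil1/p\rceil$ times, choosing independently so that the mean is $1/p$.

\subsubsection*{Analysis}
\begin{proof}[Proof of Proposition~\ref{prop:stretch}]
The output contains $K_i$ copies of the $i$th bit of $X$, where the $K_i\in[0,2/p]$ are independent with mean $1$, and hence have variance at most $2/p$. Form $\widehat Y$ from $Y$ using the same $K_i$. A run of length $r$ changes its length by at most $\sqrt{2r/p}$ in expectation, so by Cauchy--Schwarz,
\[
\E\,\de(X,\widehat X)\le\de(X,Y)+\E\,\de(Y,\widehat Y)+\E\,\de(\widehat Y,\widehat X)\le D+\sqrt{2nR/p}+D.
\]
Apply McDiarmid's inequality with $c=2/p$ and $t=c\sqrt{n\ln n}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dense}]
Let $Y$ take the majority value on each interval. We may take $D=\eps n/12$, and both $R$ and $\log n$ are at most $\eps^2n/C'$. The error is at most $\eps n/6+O(\eps n/\sqrt{C'})\le\eps n$.
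\end{proof}

\section{Approximating strings with a gap in their run lengths}

We now prove Theorem~\ref{thm:main}. Throughout the section, $m=\eps L$. The algorithm below is for $\eps\le p/64$, and the warm-up will take care of larger $\eps$.

\subsubsection*{Algorithm for filtering and averaging}

\begin{enumerate}
\item[\textbf{Set-up:}] $X$ and $Y$ are as in Theorem~\ref{thm:main}, with $\eps\le p/64$. Put $h=\lceil2pL\rceil$ and $\delta=\eps/8$. A \emph{quiet window} is an interval of $h$ positions containing at most $m$ ones.
\item Draw $T=\lceil 2\ln(1/q)/\eps\rceil$ traces.
\item Filter each trace: pad it with $h$ zeros at both ends, write $0$ at every position that lies in a quiet window and $1$ elsewhere, and remove the padding.
\item Write each result as $0^{a_0}1^{a_1}0^{a_2}\cdots0^{a_{2k}}$, where only $a_0$ and $a_{2k}$ may vanish. Unless all traces give the same $k\ge1$, output $0^n$ and stop.
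\item Let $A_i$ be the average of $a_i/p$ over the traces, and let $t_i=\lceil(1-\delta)A_i\rceil$. Output $\widehat X=0^{t_0}1^{t_1}0^{t_2}\cdots0^{t_{2k}}$.
\end{enumerate}

\subsubsection*{Analysis}

If $Y=0^n$, every window is quiet, and the output $0^n$ has error at most $m\le\eps n$. So assume that $Y$ has a $1$-run. Then $L/\eps\le n$, and in particular $T=O(n)$.

Call a $0$-run of $Y$ an \emph{anchor} if it has length at least $3L$ or lies at an end of $Y$. If $Y$ begins or ends with $1$, place an empty anchor there. The anchors and the intervals between them cut $X$ into pieces $P_0P_1\cdots P_{2k}$, with the anchors at even indices and $k\ge1$.

Call a trace \emph{typical} if it retains at least $2pL$ positions from each run of $Y$ of length at least $3L$, and at most $3pL/2$ from each run of length at most $L$.

\begin{lemma}\label{lem:filter}
If a typical trace retains $s_i$ bits of each $P_i$, then the filter turns it into $0^{a_0}1^{a_1}\cdots0^{a_{2k}}$, with exactly $k$ runs of ones and $|a_i-s_i|\le4m$ for all $i$.
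\end{lemma}

\begin{proof}
The \emph{image} of a run of $Y$ is the interval of the trace that came from its positions. We count the padding in the images of the two end anchors. The image of an anchor has length at least $h$ and contains at most $m$ ones, so it is covered by quiet windows.

Conversely, a quiet window contains at most $2m$ positions from the image of any $1$-run: at most $m$ ones because it is quiet, and at most $m$ zeros because these are flips. Such an image has length at least $h>4m$, so the window neither contains it nor lies inside it. Hence the window lies in the image of a single $0$-run, apart from at most $2m$ positions on each side. At least $h-4m>3pL/2$ positions of the window are in that image, so the $0$-run is an anchor.

The filter therefore writes $0$ exactly on the images of the anchors, each widened by at most $2m$ on either side. The widened images stay separated, since the images are at least $h>4m$ positions apart.
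\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Suppose first that $\eps\le p/64$.

\medskip\noindent\emph{The traces are typical.}
If $q\ge1/64$, then $pL\ge240\ln n$, and by~\eqref{eq:chernoff} a given run violates typicality in a given trace with probability at most $2e^{-pL/12}\le2n^{-20}$. If $q<1/64$, a violation requires a run of length $r\ge3L$ to lose at least $r/3$ bits, which has probability at most $2^rq^{r/3}\le q^{r/6}\le n^{-500}$. By a union bound, all $T$ traces are typical with high probability.

\medskip\noindent\emph{The lengths are accurate.}
Let $n_i=|P_i|$ and $N_i=\max(n_i,L/\eps)$. The total number $S_i$ of bits retained from $P_i$ in all traces is $\mathrm{Bin}(Tn_i,p)$. By~\eqref{eq:chernoff} with $M=pTN_i$ and $\eta=\delta/2$, we have $|S_i/(pT)-n_i|\le\delta N_i/2$, except with probability $2e^{-\eps pTL/768}\le2n^{-2}$. For typical traces, Lemma~\ref{lem:filter} gives $|A_i-S_i/(pT)|\le4m/p\le L/16\le\delta N_i/2$. So with high probability,
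\begin{equation}\label{eq:lengths}
|A_i-n_i|\le\delta N_i\qquad\text{for all }i.
\end{equation}

\noindent\emph{The error is at most $\eps n$.}
Assume~\eqref{eq:lengths}. For odd $i$, the piece $P_i$ spans some number $g\ge1$ of $1$-runs of $Y$, separated by $0$-runs of total length $\sigma\le(g-1)L$. Thus $n_i\ge gL/\eps+\sigma$, and the number $z$ of zeros in $P_i$ satisfies
\[
z\le g\eps L+\sigma\le\eps n_i-(1-\eps)(gL-\sigma)\le\eps n_i-3L/4.
\]
Here $N_i=n_i$, so~\eqref{eq:lengths} gives $0\le n_i-t_i\le2\delta n_i=\eps n_i/4$. Delete $n_i-t_i$ bits of $P_i$, zeros first, and flip any zeros that remain. Since $\eps n_i\ge L$, this shows that
\[
\de(P_i,1^{t_i})\le\max(z,\eps n_i/4)\le\eps n_i-3L/4.
\]
For even $i$, the piece $P_i$ has at most $m$ ones, so
\[
\de(P_i,0^{t_i})\le m+|t_i-n_i|\le m+1+2\delta N_i\le\eps n_i+3L/8,
\]
using $2\delta N_i\le\eps n_i+L/4$ and $m+1\le L/8$. There are $k$ odd pieces and $k+1\le2k$ even pieces, so summing gives $\de(X,\widehat X)\le\eps n$.

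\medskip\noindent\emph{Larger $\eps$.}
Now let $\eps>p/64$. Since $Y$ has at most $2n/L+1=o(n)$ runs, Proposition~\ref{prop:stretch} gives error $2D+o(n)$, where $D$ is the number of flips. This settles the case $X=Y$. In general, pair each $1$-run with the following $0$-run, if any. If that $0$-run has $x\le m$ flips, the density of flips in the pair is at most $(m+x)/(L/\eps+x)\le2\eps^2/(1+\eps^2)$. An initial $0$-run adds at most $m=o(n)$ flips. For $\eps\le0.26$, the error is therefore at most
\[
\frac{4\eps}{1+\eps^2}\,\eps n+o(n)\le0.98\,\eps n+o(n)\le\eps n.
\]
For $\eps>0.26$, the hypothesis $p>3\eps$ gives $q<0.22$. By~\eqref{eq:chernoff}, the trace itself is then within $\eps n$ of $X$ with high probability.
\end{proof}

\section{A lower bound by counting}

Guessing many independent blocks exactly is exponentially unlikely. An approximate answer is close to too few of the possible inputs to make up for this.

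\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Put $d=\lceil\eps n\rceil$ and $b=32d$, so that $b\ell\le n$. Let the input be $V=V_1\cdots V_b0^{n-b\ell}$, with the $V_i$ independent and uniform in $\{X',Y'\}$.

We claim that a fixed string $U$ is within distance $d$ of at most $\binom{6b+d}{d}$ values of $V$. For such a value, an optimal alignment cuts $U$ into $U_1\cdots U_bU'$ and turns the $V_i$ into the $U_i$ with at most $d$ edits in total. For each of these edits, record its block $i$, its type (insertion, deletion, or substitution), and whether $V_i=X'$. This gives a multiset of at most $d$ records from $6b$ possibilities, and there are $\binom{6b+d}{d}$ such multisets. The multiset determines each length $|U_i|$, and hence each $U_i$. It then determines $V$, because either a record names $V_i$ or $V_i=U_i$. This proves the claim.

Give the algorithm $T$ traces of each block separately, from which it can simulate $T$ traces of $V$. Write $W_i$ for the data from block $i$, and $W=(W_1,\dots,W_b)$. By independence,
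\[
\sum_w\max_v\P(V=v,W=w)=\prod_{i=1}^b\ \sum_{w_i}\max_{v_i}\P(V_i=v_i,W_i=w_i)\le(3/4)^b,
\]
since each factor is the success probability of the best test for one block. Fix the algorithm's coins. For each $w$, its output is acceptable for at most $\binom{6b+d}{d}$ values of $V$. Its success probability is therefore at most
\[
\binom{193d}{d}(3/4)^{32d}\le\big(193e\,(3/4)^{32}\big)^d\le16^{-d}.
\]
The bound survives averaging over the coins, so it holds for some fixed input.
\end{proof}

\section{Conclusion}

For the strings of Theorem~\ref{thm:main}, a local filter does all the work of alignment. The gap in the lengths of the $0$-runs is what makes every trace reveal the same anchors. It would be interesting to know whether $\mathrm{poly}(\log n,1/\eps)$ traces still suffice without it.

\end{document}
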